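# On the gap between matching width and pathwidth for graphs of bounded treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Razgon used the matching width $mw(G)$ to prove lower bounds for OBDDs on CNFs of bounded treewidth, and showed that the pathwidth $pw(G)$ is at most $2\,mw(G)$. We determine how far apart the two parameters can be when the treewidth is bounded. For $k\ge 3$ and $w\ge 4k$, the largest value of $pw(G)-mw(G)$ over graphs of treewidth at most $k$ and matching width at most $w$ is $\Theta(k\log\log(w/k))$, with absolute constants. Our second result shows that, among minor-closed classes, a doubly logarithmic bound holds exactly for those of bounded treewidth. In every other proper minor-closed class the largest difference is $\Omega(\log w)$ and $O(\sqrt w)$.

## 1 Introduction

Two graph parameters control the size of Ordered Binary Decision Diagrams (OBDDs) for CNFs built from graphs. Upper bounds are exponential in the pathwidth [5], and the lower bounds of Razgon [11, 12] are exponential in the matching width. To connect them, Razgon [12] proved that
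$$pw(G)/2\le mw(G)\le pw(G)+1.$$
Complete graphs show that the factor 2 is needed in general. Since the parameters appear in the exponent, this factor leaves a quadratic gap between the size bounds.

Matching width was introduced, however, for graphs whose treewidth is much smaller than their pathwidth, and complete graphs say nothing about these. We therefore ask how much of the pathwidth the matching width can miss on a graph of treewidth $k$.

Our main result is that the loss is additive and doubly logarithmic. If $w\ge4k$, every graph of treewidth at most $k$ and matching width at most $w$ satisfies
$$pw(G)\le mw(G)+O(k\log\log(w/k)).$$
For all $k\ge3$ and $w\ge 4k$, the additive term is optimal up to an absolute constant factor. Thus, for fixed treewidth, the ratio of the two parameters tends to 1 as they grow, while their difference is unbounded already for planar graphs of treewidth 3. As a consequence, for the CNFs that [12] associates with graphs of fixed treewidth, the OBDD lower bound $2^{mw(G)}$ is tight up to the number of variables times a polylogarithmic function of $mw(G)$.

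Our second result concerns minor-closed classes. We construct planar graphs on which the difference is $\Omega(\log w)$, so the doubly logarithmic bound fails in every minor-closed class of unbounded treewidth. The difference is still $O(\sqrt w)$ whenever a fixed minor is excluded. We do not determine the exact order for planar graphs, nor whether the difference is bounded for treewidth 2.

The proofs can be read in terms of graph searching. Up to an additive 1, matching width is the number of guards needed to sweep a graph monotonically when any number of them may move at once. For pathwidth they must move one at a time. The question is how many guards are saved by simultaneous moves.

We now turn to earlier work. Matching width is the linear version of the maximum matching width of Vatshelle [15]. Jeong, Sæther and Telle [6] characterized the latter by subtrees of a tree, and suggested comparing it with treewidth on particular graph classes. Our Lemma 1 is a linear analogue of their characterization and is close to the settled vertex covers of [12]. We claim no novelty for it. Nordstrand [9] also compares the linear version with pathwidth. We know of no earlier improvement on the factor 2 for graphs of arbitrary fixed treewidth or for planar graphs.

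Several of our tools are classical. Lemma 2 uses the cyclic shift of Dvoretzky and Motzkin [4]. Lemma 3 adapts the linked decompositions of Thomas [14] and Lagergren [7], and Lemma 5 is the three-branch argument of Parsons [10]. Rearranging a decomposition on the two sides of a small separator is an idea of [2, 3], and forcing a layout by pendant gadgets of prescribed width is familiar from hardness proofs such as [8]. What we add are the two recursions that give the matching doubly logarithmic bounds.

Section 2 fixes notation. Section 3 states two technical theorems and derives our results from them. They are proved in Sections 4 and 5.

## 2 Preliminaries

Graphs are finite and simple, and logarithms are binary. Given a permutation of $V(G)$, consider for each prefix the largest matching whose edges join the prefix to the remaining vertices. The *matching width* $mw(G)$ is the minimum, over permutations, of the maximum size of these matchings.

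A *tree decomposition* of $G$ assigns a *bag* of vertices to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a non-empty subtree. The *treewidth* $tw(G)$ is the least possible maximum bag size minus one. When the tree is a path we speak of *path decompositions* and *pathwidth*. We write $bs(G)=pw(G)+1$ for the optimal bag size.

In a path decomposition, the bags meeting a connected subgraph are consecutive, and every clique lies in a bag. The second fact gives the following.

**Proposition 1.** *Let $G$ contain disjoint non-empty cliques $C_v$, $v\in V(F)$, such that $C_u\cup C_v$ is a clique for each edge $uv$ of $F$. If $(B_i)$ is a path decomposition of $G$, then the sets $\{v: C_v\subseteq B_i\}$ form a path decomposition of $F$.*

We also use a standard separator property.

**Proposition 2.** *Let $tw(G)<K$, let $S\subseteq V(G)$, and let $z\ge1$ be an integer. There is a set $X$ of at most $(z-1)K$ vertices such that each component of $G-X$ contains at most $|S|/z$ vertices of $S$. Consequently, if $|V(G)|\le 2^jK$ for an integer $j\ge0$, then $bs(G)\le (j+1)K$.*

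**Proof.** Root an optimal tree decomposition. As long as possible, choose a lowest node whose subtree contains more than $|S|/z$ undeleted vertices of $S$, add its bag to $X$, and delete all vertices occurring in its subtree. There are fewer than $z$ rounds, and the resulting $X$ is as required. For the last statement take $S=V(G)$ and $z=2$, decompose the components recursively, concatenate, and add $X$ to all bags. ∎

A *separation* of $G$ is a pair $(A,B)$ with $A\cup B=V(G)$ and no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$.

## 3 The gap parameterized by treewidth

We first restate matching width in a form that resembles pathwidth.

**Definition 1.** A *sweep* of $G$ is a sequence $(S_0,\dots,S_N)$ of vertex sets with the following properties.

- Each vertex occurs in a non-empty interval of the sequence.
- For each edge $uv$ there are $i,j$ with $u\in S_i$, $v\in S_j$ and $|i-j|\le1$.

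Its *ends* are $S_0$ and $S_N$, and its *width* is $\max_i|S_i|$. The least width of a sweep of $G$ is the *sweep width* $sw(G)$. A path decomposition of $G$ *realizes* the sweep if its first bag contains $S_0$ and its last bag contains $S_N$. The *cost* of the sweep is the least maximum bag size of a realization.

The *segment* $[a,b]$ is the sequence $(S_a,\dots,S_b)$, and $G[a,b]$ is the subgraph induced by its union. A segment $[i-1,i]$ is a *step*. Note that the intervals of adjacent vertices intersect or abut, and that a vertex occurring both before and after position $i$ belongs to $S_i$. This gives the following facts, which we use freely.

**Observation 1.**

1. *A path meeting $S_a$ and $S_b$ meets every $S_i$ with $a\le i\le b$.*
2. *The segment $[a,b]$ is a sweep of $G[a,b]$. Replacing it by another sweep of $G[a,b]$ with the same ends gives a sweep of $G$.*
3. *For $U\subseteq V(G)$, the restriction $(S_i\cap U)_i$ is a sweep of $G[U]$.*
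4. *Realizations of $[a,b]$ and $[b,c]$ concatenate to a realization of $[a,c]$.*

**Lemma 1.** $mw(G)\le sw(G)\le mw(G)+1$.

**Proof.** Given a sweep, order the vertices by first occurrence. Take a prefix whose last vertex first occurs in $S_i$, and an edge $uv$ with only $u$ in the prefix. If $v\notin S_i$, then $v$ first occurs after position $i$, so $u\in S_i$. Thus $S_i$ covers all edges leaving the prefix, which proves the first inequality.

Now let $v_1,\dots,v_n$ be a permutation attaining $mw(G)$. Say that a separation $(A,B)$ *fits* $i$ if $v_1,\dots,v_i\in A$ and $v_{i+1},\dots,v_n\in B$. By König's theorem, some separation of order at most $mw(G)$ fits $i$.

Let $(A',B')$ and $(A,B)$ have minimum order among separations fitting $i-1$ and $i$, respectively. Then $(A\cap A',B\cup B')$ fits $i-1$, the separation $(A\cup A',B\cap B')$ fits $i$, and the sum of the two orders is unchanged. So both have minimum order. Hence we can successively choose minimum separations $(A_i,B_i)$ fitting $i$ such that the $A_i$ increase and the $B_i$ decrease.

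Put $S_i=(A_i\cap B_i)\cup\{v_i\}$. Since $v_j\in B_i$ for $i<j$ and $v_j\in A_i$ for $i\ge j$, the occurrences of $v_j$ form an interval containing $j$. If the interval of $u$ ends before $i$ and that of $v$ starts after $i$, then $u\in A_i\setminus B_i$ and $v\in B_i\setminus A_i$, so $uv$ is not an edge. Thus $(S_i)$ is a sweep of width at most $mw(G)+1$. ∎

The next lemma bounds the cost of one step.

**Lemma 2.** *A sweep $(S,S')$ of a graph $H$ has cost at most $\max(|S|,|S'|)+2\,bs(H)$.*

**Proof.** Let $Q_1,\dots,Q_t$ be an optimal path decomposition of $H$, let $Q_0=\emptyset$, and let $f(v)$ be the index of the last bag containing $v$. Put $L=S\setminus S'$, $R=S'\setminus S$ and
$$\sigma_j=|\{v\in R:f(v)\le j\}|-|\{v\in L:f(v)\le j\}|.$$
Choose $p\in\{0,\dots,t\}$ maximizing $\sigma_p$, and list the indices as $p+1,\dots,t,1,\dots,p$. In this order the sets $Q_j\cup Q_p$ form a path decomposition of $H$.

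Call $v$ *finished at $j$* if $f(v)$ equals $j$ or precedes it in the list. To the bag with index $j$ add $S\cap S'$, the unfinished vertices of $L$, and the finished vertices of $R$. This extends the intervals of the vertices of $S$ to the first bag and those of $S'$ to the last, so we obtain a realization. For $j>p$ the added set has size $|S|+\sigma_j-\sigma_p\le|S|$. For $j\le p$ it has size $|S|+\sigma_t-\sigma_p+\sigma_j\le|S|+\sigma_t=|S'|$. ∎

For fixed treewidth, treating each step separately with Lemma 2 gives a logarithmic additive term. The following two theorems give the correct order.

**Theorem 1.** *If $tw(G)<K$ and $sw(G)\le Kz^3$ for an integer $z\ge4$, then $bs(G)\le sw(G)+O(K\log\log z)$, with an absolute constant.*

**Theorem 2.** *For every integer $g\ge0$ there are an integer $y$ and a planar graph $G$ with $sw(G)\le y$ and $bs(G)\ge y+g$. Either one of the following can be required in addition:*

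*(a) $tw(G)\le3$ and $y\le36^{2^g}$;*

*(b) $y\le 2^{O(g)}$.*

Our main result follows from them.

**Theorem 3.** *There are constants $c_1,c_2>0$ such that the following holds for all integers $k\ge1$ and $w\ge4k$. Every graph $G$ with $tw(G)\le k$ and $mw(G)\le w$ satisfies*
$$pw(G)-mw(G)\le c_2\,k\log\log(w/k).$$
*If $k\ge3$, some such graph satisfies $pw(G)-mw(G)\ge c_1\,k\log\log(w/k)$.*

**Proof.** For the upper bound use Lemma 1 and Theorem 1 with $K=k+1$ and $z=\lceil w/k\rceil$.

For the lower bound, suppose first that $w/k<36^4$. Then the complete graph on $k+1$ vertices, for which the difference is $\lfloor k/2\rfloor$, suffices.

Otherwise let $g\ge2$ be the largest integer with $36^{2^g}\le w/k$, so that $g=\Omega(\log\log(w/k))$. Take the graph of Theorem 2(a). Replace each vertex by a clique of size $s=\lfloor(k+1)/4\rfloor\ge k/6$, and join the cliques of adjacent vertices completely. The new graph has treewidth at most $4s-1\le k$. Its sweep width, and hence its matching width, is at most $sy\le w$. By Proposition 1 its pathwidth is at least $s(y+g)-1$. The difference is therefore at least $sg-1\ge kg/12$. ∎

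**Remark.** The lower bound fails for $k=1$. In a step $(S,S')$ of a sweep of a forest, some $u\in S\triangle S'$ has at most one neighbour in $S\triangle S'$, unless $S=S'$. By symmetry let $u\in S$. Take $S\cup N(u)$ as the first bag, with $N(u)$ computed within the step, delete $u$, and continue by induction. The cost is at most $\max(|S|,|S'|)+1$, so forests satisfy $pw\le mw+1$.

As in [12], let $CNF(G)$ have a variable for each vertex and each edge of $G$, and a clause $X_u\vee X_{uv}\vee X_v$ for each edge $uv$.

**Corollary 1.** *Let $G$ have treewidth at most $k$, where $k\geq 1$, and matching width $w$. If $CNF(G)$ has $n$ variables, then its smallest OBDD has size at least $2^w$ and at most $2^w\, n\,(\log(w/k+4))^{O(k)}$.*

**Proof.** The lower bound is the case $c=1$ of [12, Theorem 4]. A CNF on $n$ variables whose primal graph has pathwidth $p$ has an OBDD of size $O(2^pn)$ [5]. Here $p\le pw(G)+1$, because each edge variable can be put in its own copy of a bag containing that edge. Now apply Theorem 3 with $w+4k$ in place of $w$. ∎

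For a class $\mathcal C$, let $gap_{\mathcal C}(w)$ be the maximum of $pw(G)-mw(G)$ over all $G\in\mathcal C$ with $mw(G)\le w$.

**Theorem 4.** *Let $\mathcal C$ be a minor-closed class other than the class of all graphs. If $\mathcal C$ has bounded treewidth, then $gap_{\mathcal C}(w)=O(\log\log w)$. Otherwise $gap_{\mathcal C}(w)$ is $\Omega(\log w)$ and $O(\sqrt w)$. The constants in the upper bounds depend on $\mathcal C$.*

**Proof.** The first case follows from Theorem 3. In the second case $\mathcal C$ contains all planar graphs [13], so Theorem 2(b) and Lemma 1 give the lower bound. The $n$-vertex members of $\mathcal C$ have balanced separators of size $O(\sqrt n)$ [1], and hence pathwidth $O(\sqrt n)$. By Lemma 1, each step of an optimal sweep involves at most $2w+2$ vertices. Applying Lemma 2 to every step gives the upper bound. ∎

## 4 Upper bound parameterized by the sweep width

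In this section we prove Theorem 1. At a price of $O(K)$ additional vertices per bag, we reduce the problem for width $Kz^3$ to problems of width $O(Kz^2)$.

Call a sweep *smooth* if the sizes of consecutive sets differ by at most one. A *$\lambda$-excursion* is a segment $[a,b]$ with $b\ge a+2$, $|S_a|=|S_b|=\lambda$, and $|S_i|>\lambda$ for $a<i<b$. In a smooth sweep whose ends have size at most $\lambda$, each step containing a set larger than $\lambda$ lies in exactly one $\lambda$-excursion.

A segment $[a,b]$ with ends of size $\lambda$ is *linked* if there are $\lambda$ vertex-disjoint paths from $S_a$ to $S_b$, where a path may be a single vertex. Each of these paths has exactly one vertex in $S_a$ and exactly one in $S_b$, and therefore lies in $G[a,b]$. The following lemma is proved in Section 4.2.

**Lemma 3.** *Suppose that the ends of a sweep of $G$ have size at most $\ell$. Then $G$ has a smooth sweep, with the same ends and no larger width, in which all $\lambda$-excursions with $\lambda\ge\ell$ are linked.*

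Linking paths let us count vertices separately in the components left by a small separator.

**Observation 2.** *Let $U$ be a component of $H-Y$. Take $\lambda$ disjoint paths of $H$, of which $n_U$ lie inside $U$. If a set $B$ meets all $\lambda$ paths, then*
$$|B\cap U|\le n_U+(|B|-\lambda)+|Y|.$$

Indeed, a path that meets $U$ without lying inside it meets $Y$. So at least $\lambda-n_U-|Y|$ paths avoid $U$, and each of them contains a vertex of $B$.

**Lemma 4.** *Let a sweep of $H$ with ends of size $\lambda$ be linked, and let $Y\subseteq V(H)$ and $e\ge0$. For each component $U$ of $H-Y$, let $n_U$ be the number of linking paths inside $U$. If each restriction to a component $U$ has cost at most $n_U+e$, then the sweep has cost at most $\lambda+e+2|Y|$.*

**Proof.** Let $S,S'$ be the ends. Concatenate realizations for the components in any order. To each bag belonging to $U$ add $Y$, the vertices of $S'$ in earlier components, and the vertices of $S$ in later components. The result realizes the sweep. (If there are no components, use the single bag $Y$.)

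Each added vertex outside $Y$ is an endpoint of a linking path. A path inside $U$ contributes none, a path inside another component contributes one, and a path meeting $Y$ contributes at most two. Hence at most $|Y|+(\lambda-n_U+|Y|)$ vertices are added. ∎

Put $h(z)=2\lceil\log(2z^3)\rceil+2$ and $z'=\lfloor z^{3/4}\rfloor$. Fix an absolute integer $z_0\ge20$ such that all $z>z_0$ satisfy
$$h(z)\le z,\qquad (z')^3\ge19z^2,\qquad 2(z')^2\le z^2.$$
Define $\varphi(z)=h(z_0)$ for $1\le z\le z_0$, and $\varphi(z)=\varphi(z')+6$ for $z>z_0$. Then $\varphi(z)=O(\log\log(z+3))$. The statement we prove by induction is the following.

**Theorem 5.** *Let $tw(G)<K$, and consider a sweep of $G$ of width at most $w$, where $w\le Kz^3$. If $z>z_0$, assume also that its ends have size at most $w-16Kz^2$. Then its cost is at most $w+K\varphi(z)$.*

**Proof of Theorem 1.** Let $w=sw(G)$, and add empty ends to an optimal sweep. Decrease $z$ to the least positive integer with $w\le Kz^3$. If $z>z_0$, then $w>K(z-1)^3\ge16Kz^2$. Thus Theorem 5 applies. ∎

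### 4.1 Proof of Theorem 5

A step involves at most $2Kz^3$ vertices. By Proposition 2 and Lemma 2, its cost exceeds its width by at most $Kh(z)$. This settles the case $z\le z_0$. Let $z>z_0$ and assume the theorem for $z'$. Since $h(z)\le z$, we have the following.

> $(*)$ In any sweep of width at most $w$ of an induced subgraph of $G$, the cost of a step exceeds the width of that step by at most $Kz$.

Put $\ell=w-16Kz^2$ and apply Lemma 3. This preserves the cost, which depends only on the graph and the ends. By $(*)$, steps outside $\ell$-excursions have cost at most $w$. We may therefore assume that the whole sweep $(S_0,\dots,S_N)$ is one $\ell$-excursion and that $G$ is its graph.

By Proposition 2 there is a set $X$ with $|X|<Kz$ such that each component of $G-X$ contains at most $Kz^2$ vertices of $S_0$. Consider the $\ell$ paths linking the sweep. A path meeting a given component either starts in it or meets $X$, so at most $Kz^2+Kz$ of the paths meet that component. Since $S_i$ meets all the other paths, every connected $U\subseteq V(G)\setminus X$ satisfies
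$$|S_i\cap U|\le |S_i|-\ell+Kz^2+Kz.\tag{1}$$

Call an excursion *heavy* if more than $K$ vertices of $X$ occur in some but not all of its sets, and *light* otherwise. Put $d=4Kz$.

**Claim 1.** *There are $\lambda\ge\ell$ and $\mu=\lambda+d\le w-8Kz^2$ such that every $\lambda$-excursion contains at most one heavy $\mu$-excursion.*

**Proof.** Let $\lambda_j=\ell+jd$ for $0\le j\le2z$. An excursion containing a heavy one is heavy. So the heavy excursions at these levels, if there are any, form a rooted tree under inclusion, and its leaves have no steps in common.

Each vertex of $X$ enters the sweep in at most one step and leaves it in at most one step. The tree therefore has at most $2|X|/K<2z$ leaves, and fewer than $2z$ nodes with two or more children. Choose $j\in\{0,\dots,2z-1\}$ with no such node at level $\lambda_j$, and put $\lambda=\lambda_j$. □

Fix these $\lambda$ and $\mu$. Light excursions split into smaller instances.

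**Claim 2.** *A light $\mu$-excursion $[s,t]$ has cost at most $w+K(\varphi(z')+3)$.*

**Proof.** Let $X_0$ consist of the vertices of $X$ that occur in all sets of the excursion. Let $Y$ consist of the other vertices of $X$ in $G[s,t]$, so that $|Y|\le K$. Each vertex of $X_0$ is a one-vertex linking path. Hence the restriction to $H=G[s,t]-X_0$ has width at most $w-|X_0|$ and is linked by $\mu-|X_0|$ paths.

Let $U$ be a component of $H-Y$, containing $n_U$ of these paths. By Observation 2, the restriction to $U$ has width at most
$$w_U=n_U+(w-\mu)+K,$$
and its ends have size at most
$$n_U+K\le w_U-8Kz^2\le w_U-16K(z')^2.$$
Since $n_U\le|S_s\cap U|$, inequality (1) gives
$$w_U\le (w-\ell)+Kz^2+Kz+K\le19Kz^2\le K(z')^3.$$
By induction, the restriction to $U$ has cost at most $w_U+K\varphi(z')$. Apply Lemma 4 with $e=w-\mu+K+K\varphi(z')$, and add $X_0$ to all bags. □

A heavy excursion need not split in this way. We instead use one separator to make enough room for $(*)$ throughout it.

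**Claim 3.** *A $\lambda$-excursion $[a,b]$ containing a heavy $\mu$-excursion $[s,t]$ has cost at most $w+K(\varphi(z')+6)$.*

**Proof.** Let $H=G[a,b]$, and let $\mathcal P$ be a family of $\lambda$ paths linking $[a,b]$. Remove from $S_s$ one vertex of each path of $\mathcal P$, and let $D$ be the set of the $d$ remaining vertices. By Proposition 2 there is $Y\subseteq V(H)$ with $|Y|\le K$ such that each component of $H-Y$ contains at most $d/2=2Kz$ vertices of $D$.

Fix such a component $U$, containing $n_U$ paths of $\mathcal P$. Observation 2, applied to $S_s\setminus D$, gives
$$|S_s\cap U|\le n_U+K+2Kz.$$
At most $|S_s\cap U|$ of the $\mu$ paths linking $[s,t]$ lie inside $U$. Applying Observation 2 to these paths, we obtain for $s\le i\le t$
$$|S_i\cap U|\le(n_U+K+2Kz)+(w-\mu)+K\le n_U+(w-\lambda)-Kz.$$
By $(*)$, the restriction of $[s,t]$ to $U$ has cost at most $n_U+w-\lambda$.

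By Claim 1, the segments $[a,s]$ and $[t,b]$ consist of light $\mu$-excursions and steps of width at most $\mu$. By Claim 2 and $(*)$, they have realizations with bags of size at most $w+K(\varphi(z')+3)$. These realizations extend to a realization of $[a,b]$, so each of their bags meets all paths of $\mathcal P$. By Observation 2, intersecting the bags with $U$ leaves at most $n_U+e$ vertices in each, where
$$e=w-\lambda+K(\varphi(z')+4).$$
Concatenating the three parts shows that the restriction of $[a,b]$ to $U$ has cost at most $n_U+e$. Lemma 4 now gives the claim. □

The sweep is a concatenation of $\lambda$-excursions as in Claim 3, light $\mu$-excursions, and steps of width at most $\mu$. Each has cost at most $w+K(\varphi(z')+6)=w+K\varphi(z)$. ∎

### 4.2 Proof of Lemma 3

A sweep can be made smooth without changing its ends or width. Whenever $|S_i|\ge|S_{i-1}|+2$, insert $S_{i-1}\cup\{v\}$ between the two sets, where $v\in S_i\setminus S_{i-1}$. Treat decreasing steps symmetrically.

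We process the levels $\lambda=\ell,\ell+1,\dots$ up to the width. Suppose that all excursions at levels $\ell,\dots,\lambda-1$ are linked, and that a $\lambda$-excursion $[a,b]$ is not. Let $H=G[a,b]$. By Menger's theorem, $H$ has a separation $(A,B)$ with $S_a\subseteq A$ and $S_b\subseteq B$, such that $Z=A\cap B$ has size less than $\lambda$ and there are $|Z|$ disjoint paths from $S_a$ to $S_b$. Each path contains exactly one vertex of $Z$, and after that vertex it lies in $B\setminus A$.

For $a\le i\le b$ put
$$T_i=(S_i\cap A)\cup\big(Z\cap(S_a\cup\dots\cup S_i)\big),$$
$$T'_i=(S_i\cap B)\cup\big(Z\cap(S_i\cup\dots\cup S_b)\big).$$
Then $(T_i)$ is a sweep of $H[A]$ from $S_a$ to $Z$, and $(T'_i)$ is a sweep of $H[B]$ from $Z$ to $S_b$. If $v\in T_i\setminus S_i$, the part of its path from $v$ to $S_b$ meets $S_i$ in a vertex of $B\setminus A$. Distinct choices of $v$ give distinct vertices, so $|T_i|\le|S_i|$. Symmetrically, $|T'_i|\le|S_i|$. Replace $[a,b]$ by the concatenation of these two sweeps, made smooth.

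Each new $\lambda$-excursion lies on one side of $Z$, so it uses only vertices of $A$ or only vertices of $B$. Both are proper subsets of $V(H)$, because $|Z|<\lambda$. Thus one excursion is replaced by finitely many with fewer vertices, and the process terminates at level $\lambda$.

It remains to check the earlier levels when $\lambda>\ell$. The segment $[a,b]$ lay within a $(\lambda-1)$-excursion linked by $\lambda-1$ paths. All new sets meet these paths, so they have size at least $\lambda-1$, and every new $(\lambda-1)$-excursion is linked by their subpaths. Excursions at lower levels keep their ends and so remain linked. ∎

## 5 Lower bound parameterized by the sweep width

In this section we prove Theorem 2, increasing the difference $bs-sw$ by one at a time. We first raise the pathwidth of a graph by attaching trees with $m$ vertices in total. We then turn each attached vertex into an edge that must be guarded for a long period. A sweep can move the guards across all the edges of one tree in a single step, but a path decomposition cannot.

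**Definition 2.** A *$(y,g,m)$-pair* consists of connected graphs $F_0\subseteq F$ such that $F$ is obtained from $F_0$ by successively adding at most $m$ leaves, $sw(F_0)\le y$, and $bs(F)\ge y+g$. A *$(y,g)$-graph* is a connected graph with $sw\le y$ and $bs\ge y+g$. We identify it with a $(y,g,0)$-pair.

Let $\mathcal K$ be either the class of planar graphs or the class of planar graphs of treewidth at most 3. Both classes contain the complete graphs on at most four vertices and are closed under gluing two graphs along a vertex or an edge. All graphs and pairs below are taken in $\mathcal K$. Deleting empty sets, we assume that all sets in a sweep are non-empty.

**Lemma 5.**

1. *If there is a $(y,g)$-graph on $n$ vertices, there is a $(y+1,g)$-graph on $3n+1$ vertices.*
2. *If there are a $(y,g,m_1)$-pair and a $(y-1,g+1,m_2)$-pair, there is a $(y,g+1,2m_1+m_2)$-pair.*

**Proof.** Take three disjoint pairs $(F_0^j,F^j)$, $j=1,2,3$. For the first statement use three copies of the graph. For the second use the first pair for $j=1,3$ and the second pair for $j=2$. In both cases $bs(F^j)\ge y+g$.

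Join a new vertex $v$ to a vertex in the last set of an optimal sweep of $F_0^1$, to any vertex of $F_0^2$, and to a vertex in the first set of an optimal sweep of $F_0^3$. Concatenate the sweeps of $F_0^1,F_0^2,F_0^3$, adding $v$ to all sets of the middle one. This gives a sweep of the required width.

In any path decomposition of the whole graph, choose for each $j$ a bag with at least $y+g$ vertices of $F^j$. The middle one of these three bags also meets the connected subgraph formed by $v$ and the other two graphs. So its size is at least $y+g+1$. ∎

Starting from one vertex, the first construction gives for every $y\ge1$ a tree that is a $(y,0)$-graph and has fewer than $3^y$ vertices. The next lemma, proved in Section 5.1, converts pairs into graphs.

**Lemma 6.** *Suppose that there is an $(x,g)$-graph for every $x>y$, and that there is a $(y,g+1,m)$-pair. Then there is an $(x,g+1)$-graph for every $x\ge y+m$.*

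**Proof of Theorem 2(a).** Let $\mathcal K$ consist of the planar graphs of treewidth at most 3. Put $N_0=9$ and $N_{g+1}=4N_g^2$, so that $4N_g=36^{2^g}$ and $N_g\ge3^{g+2}$. We show by induction on $g$ that there is a $(y,g,N_g)$-pair for every $y\ge1$, and a $(y,g)$-graph for every $y\ge N_g$. The trees above settle $g=0$.

Assume the statement for $g$. A tree that is a $(g+2,0)$-graph, with one of its vertices as $F_0$, gives a $(1,g+1,N_g)$-pair. Apply the second part of Lemma 5 for $y=2,3,\dots$. The bound on the number of added leaves grows by at most $2N_g$ when $y<N_g$. It does not grow when $y\ge N_g$, since we can then use a $(y,g)$-graph. Hence there is a $(y,g+1,3N_g^2)$-pair for every $y\geq 1$.

Lemma 6 with $y=N_g$ now gives an $(x,g+1)$-graph for every $x\ge N_g+3N_g^2$. This completes the induction. ∎

**Proof of Theorem 2(b).** Let $\mathcal K$ consist of all planar graphs. We construct a $(y,g+1,(2g+3)3^{g+1})$-pair for every $y\ge1$. Lemma 6 then gives $(x,g)$-graphs for all $x\ge W_g$, where $W_0=1$ and $W_{g+1}=W_g+(2g+3)3^{g+1}$. Since $W_g=2^{O(g)}$, this suffices.

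Let $F_0$ be a grid with $y$ rows whose columns form $2g+3$ consecutive blocks of $y+g+1$ columns each. The columns form a sweep of width $y$. To each block attach, by one edge, a tree with $bs\ge g+1$ and fewer than $3^{g+1}$ vertices. Suppose that the resulting graph $F$ has a path decomposition $(B_i)$ with bags of size at most $y+g$.

Let $a$ be the least index such that some column $C$ is contained in $\bigcup_{i\le a}B_i$. Every block has a column disjoint from $B_a$. That column is connected, so by the choice of $a$ it occurs only after position $a$. In the block of $C$, each of the $y$ rows therefore meets $B_a$. If the tree of another block meets a bag of index at most $a$, then the union of that tree and its block also meets $B_a$. So at most $g+1$ trees meet bags of index at most $a$.

Symmetrically, let $b$ be the greatest index such that some column is contained in $\bigcup_{i\ge b}B_i$. At most $g+1$ trees meet bags of index at least $b$. Hence some tree occurs only at positions $i$ with $a<i<b$. One of these bags contains $g+1$ vertices of the tree, and it also meets all $y$ rows. This is a contradiction. ∎

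### 5.1 Proof of Lemma 6

Let $(F_0,F)$ be the given pair. By the first part of Lemma 5, we may assume that exactly $m\geq 1$ vertices $u_1,\dots,u_m$ were added, in this order, and it suffices to construct a $(y+m,g+1)$-graph $G$.

Replace each $u_i$ by two adjacent vertices $l_i,r_i$, and replace each edge of $F$ by all edges between the replacements of its ends. For each $i$ take two new copies $L_i,R_i$ of a $(y+i,g)$-graph, each with a sweep of width at most $y+i$. Join $l_i$ to a vertex in the last set of the sweep of $L_i$. Join $r_i$ to a vertex in the first set of the sweep of $R_i$.

The resulting graph $G$ is connected. It arises from $F_0$ by gluing triangles at vertices, gluing 4-cliques along edges, and attaching members of $\mathcal K$ by bridges. So $G\in\mathcal K$.

**Claim 4.** $sw(G)\le y+m$.

**Proof.** The sweep has three parts.

- Sweep $L_m,\dots,L_1$ in this order, adding $l_{i+1},\dots,l_m$ to all sets for $L_i$.
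- Sweep $F_0$ with width at most $y$, writing every set twice, and add to each set one of $l_i,r_i$ for every $i$, as follows. Each component of $F-V(F_0)$ is a tree attached to one vertex $v$ of $F_0$. Choose a step with $v$ in both sets. For all $u_i$ in this tree, use $l_i$ up to the first set of that step and $r_i$ from the second set on.
- Sweep $R_1,\dots,R_m$ in this order, adding $r_{i+1},\dots,r_m$ to all sets for $R_i$.

All sets have size at most $y+m$, and every vertex occupies an interval. The edges arising from an attached tree, including its edges $l_ir_i$, lie within the chosen step. The vertex $l_i$ occurs immediately after the last set for $L_i$, and $r_i$ occurs immediately before the first set for $R_i$. So this is a sweep of $G$. □

**Claim 5.** $bs(G)\ge y+m+g+1$.

**Proof.** Suppose that $G$ has a path decomposition $(B_t)$ with bags of size at most $y+m+g$. Put
$$Q_i=V(L_i)\cup\{l_i,r_i\}\cup V(R_i),\qquad H_i=V(F_0)\cup Q_1\cup\dots\cup Q_{i-1}\cup\{l_i,r_i\}.$$
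All these sets are connected. Choose indices $a_i$ and $b_i$ such that $B_{a_i}$ contains at least $y+i+g$ vertices of $L_i$, and $B_{b_i}$ contains at least $y+i+g$ vertices of $R_i$. We prove the following for $i=m,\dots,1$.

1. Apart from vertices of $L_i$, the bag $B_{a_i}$ contains exactly one vertex from each of $Q_{i+1},\dots,Q_m$ and nothing else. The same holds for $B_{b_i}$ and $R_i$.
2. All bags meeting $H_i$ lie strictly between positions $a_i$ and $b_i$.

For $j>i$, both $B_{a_i}$ and $B_{b_i}$ meet $H_j$. By the second statement for $j$, they lie between $a_j$ and $b_j$, and so they meet $Q_j$. This accounts for $(y+i+g)+(m-i)$ vertices in each bag, which proves the first statement.

In particular $a_i\ne b_i$, and by symmetry we may suppose that $a_i<b_i$. The connected graph $L_i$ misses $B_{b_i}$, so it occurs only before position $b_i$. The connected set $H_i$ has a neighbour in $L_i$ and also misses $B_{b_i}$, so it too occurs only before $b_i$. The same argument with $R_i$ shows that $H_i$ occurs only after $a_i$. This proves the second statement.

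Now apply Proposition 1 with $C_{u_i}=\{l_i,r_i\}$, and with $C_v=\{v\}$ for $v\in V(F_0)$. We obtain a path decomposition $(B'_t)$ of $F$. By the first statement, all bags $B'_{a_i}$ and $B'_{b_i}$ are empty. Since $F$ is connected, its non-empty bags are consecutive. They include the bags meeting $F_0$, so by the second statement they all lie between $a_i$ and $b_i$ for every $i$.

Choose $t$ with $|B'_t|\ge y+g+1$. The bag $B_t$ meets each of the $m$ disjoint sets $Q_i$. It contains a second vertex of $Q_i$ whenever $u_i\in B'_t$, and it contains all vertices of $F_0$ that belong to $B'_t$. Hence $|B_t|\ge m+y+g+1$, a contradiction. □

By Claims 4 and 5, $G$ is a $(y+m,g+1)$-graph. ∎
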